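# A ROBUST TRUST REGION METHOD WHOSE CLUSTER POINTS ARE KUHN–TUCKER POINTS WHEREVER AN ERROR BOUND HOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke's convergence theorem for trust region methods requires neither feasibility nor regularity, but when the penalty parameter diverges it describes only a subsequence of the iterates. We show that the remaining iterates can cluster at a regular nonstationary point. We then modify the method so that every feasible cluster point at which a local error bound holds is a Kuhn–Tucker point. Nothing is assumed about the other cluster points or about the penalty parameters. In addition, a stationarity residual tends to zero along the entire sequence. The hypotheses are that the first derivatives are bounded and uniformly continuous on a convex neighborhood of the points visited, that the objective is bounded below on the iterates, and that the model Hessians, which may be unbounded, do not grow too fast. The method may return to stored iterates. We prove that no deterministic method in a class of descent methods without such returns has both properties.

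**Key words.** trust regions, exact penalty functions, error bounds, unbounded penalty parameters

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

This paper is concerned with the problem

$$\mathcal P:\quad\text{minimize } f(x)\quad\text{subject to } x\in\Omega:=\{x\in X: g(x)\in C\}.$$

The sets $X\subset\mathbb R^n$ and $C\subset\mathbb R^m$ are nonempty, closed, and convex, and $f$ and $g$ are continuously differentiable on an open set containing $X$. The set $\Omega$ may be empty. For $x\in X$ we write

$$\varphi(x):=\operatorname{dist}(g(x)|C),\qquad P_\alpha(x):=f(x)+\alpha\varphi(x).$$

Burke [3] gave a trust region method for $\mathcal P$ based on $P_\alpha$. His main result [3, Thm. 5.3] assumes bounded, uniformly continuous derivatives and bounded model Hessians $H_k$. It says that the method terminates, or $\alpha_k\uparrow\infty$, or $P_{\alpha_k}(x_k)\downarrow-\infty$, or a stationarity measure tends to zero. When $\alpha_k\uparrow\infty$, he shows that the iterates *at which the penalty parameter is raised* cluster only at Fritz John points or nonfeasible stationary points [3, Cor. 5.4].

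This leaves two gaps. First, nothing is said about the other iterates, and we show in §7 that they can cluster at a nonstationary point. Second, the Fritz John condition can be empty of content: it holds at every feasible point as soon as an equality constraint is listed twice. A more discriminating condition is the *error bound*. It holds at $\bar x\in\Omega$ if, for some $\lambda\ge1$,

$$\operatorname{dist}(z|\Omega)\le\lambda\varphi(z)\quad\text{for all } z\in X\text{ near }\bar x.\tag{1.1}$$

It follows from the constraint qualification of Robinson [18], it is unaffected by repeated constraints, and it is the usual hypothesis for exact penalization.

We close both gaps with a modified method. Suppose that $f'$ and $g'$ are bounded and uniformly continuous on a convex neighborhood of the points visited, that $f(x_k)$ is bounded below, and that

$$\sum_k\frac{\alpha_k}{\alpha_k+\|H_k\|}=\infty.\tag{1.2}$$

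Theorem 5.6 then gives the following, whether or not $\{\alpha_k\}$ is bounded.

(a) Every feasible cluster point at which (1.1) holds is a Kuhn–Tucker point.

(b) A continuous residual that vanishes exactly at the stationary points of [3] tends to zero along the entire sequence, which may be unbounded.

These conclusions do not come from hiding inner iterations. When $\alpha_k\uparrow\infty$, they hold for the sequence of all points at which any problem function is evaluated.

Earlier results fall into three groups. The first consists of penalty and sequential quadratic programming (SQP) methods. The analyses of Yuan [23], Byrd, López-Calva, and Nocedal [6], Burke, Curtis, and Wang [4], and Oztoprak and Byrd [15] treat a diverging penalty parameter with feasible cluster points by exhibiting a degenerate cluster point. Facchinei et al. [9] obtain one stationary cluster point, and obtain all of them under a constraint qualification at *every* cluster point. Bolte and Pauwels [2] prove convergence for semialgebraic data under a global qualification condition. The statement closest to (a) that we know is that of Wang et al. [21], who state that the feasible limit points of their first-order penalty method are Kuhn–Tucker points or violate the cone continuity property. That property does not follow from (1.1), as the constraint $-x^2\le0$ shows at the origin.

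The second group consists of feasible direction methods. For inequality constraints, these have long been known to make every feasible cluster point a Fritz John point [16]. Li and Milz [11] admit equalities and bound the best Fritz John residual, under a hypothesis that implies a global error bound.

The third group consists of augmented Lagrangian methods, for which conditions of error bound type are studied by Kanzow and Krüger [10]. Those results concern the outer iterates, each of which approximately solves a nonconvex subproblem. We know of no earlier method that guarantees (a) for its full sequence of iterates.

Several of our tools are borrowed. The penalty test is a steering rule in the sense of [6]. The restoration procedure is a Gauss–Newton iteration [5] with the contraction test of inexact restoration [14]. Returning to a stored point recalls the watchdog technique [7] and the restart from a known feasible point in [12]. The schedule for the auxiliary penalty parameter resembles the restart schedule of [13]. Conditions like (1.2) go back to [17], [20], [22], and radii scaled by $\|H_k\|$ appear in [8]. What is new is the use of a stack of former iterates, and the proof that each late passage near a point violating (a) lowers the merit values permanently.

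The algorithm is stated in §2. Residuals are introduced in §3, and the subproblems are studied in §4. The main theorem is proved in §5 and specialized to $S\ell_1QP$ in §6. The negative results are in §7.

Our notation follows [3]. Arbitrary norms are fixed on $\mathbb R^n$ and $\mathbb R^m$, with closed unit balls $\mathbb B$ and dual norms $\|\cdot\|_0$. Derivatives carry the operator norm, and $\|H\|:=\max\{|s^THs|:s\in\mathbb B\}$. The support function of a convex set $K$ is $\psi^*(\cdot|K)$, and its normal cone at $x$ is $N(x|K)$.

## 2. The model algorithm.

For $x\in X$ and $r>0$ set

$$X(x,r):=[X-x]\cap r\mathbb B,\qquad\widehat\varphi(s;x):=\operatorname{dist}(g(x)+g'(x)s|C).$$

The linear subproblem is

$$LP_\alpha(x,r):\quad\text{maximize } -f'(x)s+\alpha[\varphi(x)-\widehat\varphi(s;x)]\quad\text{subject to } s\in X(x,r).$$

We denote its value by $\chi_\alpha(x,r)$. The objective is concave and vanishes at $s=0$, so

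$$\chi_\alpha(x,r)\ge r\chi_\alpha(x,1)\ge0\qquad(0<r\le1).\tag{2.1}$$

The reduction predicted by the quadratic model at iteration $k$ is

$$\operatorname{pred}_k(s):=-f'(x_k)s-\tfrac12s^TH_ks+\alpha_k[\varphi(x_k)-\widehat\varphi(s;x_k)].$$

The following procedure attempts to restore feasibility near a point $a\in X$.

**Procedure $R(a,\alpha)$.** Set $z:=a$. While $\varphi(z)>\alpha^{-3}$, let $d$ be an element of least norm in

$$\{d\in X(z,\min\{1,\sqrt{\varphi(z)}\}):\ \widehat\varphi(d;z)\le\varphi(z)/4\}.$$

If this set is empty or $\varphi(z+d)>\varphi(z)/2$, stop and report failure. Otherwise replace $z$ by $z+d$ and continue. When $\varphi(z)\le\alpha^{-3}$, return $z$.

The procedure is finite, since every completed step at least halves $\varphi$. The algorithm keeps a stack of pairs, each consisting of a former iterate and its penalty parameter.

**Initialization.** Choose $x_0\in X$, $H_0\in\mathbb R^{n\times n}$, $\alpha_0\ge1$, $t_0\in(0,1]$, $0<\beta_0\le\frac12$, $0<\beta_1\le\beta_2<1$, and $0<\gamma_1\le\gamma_2<1$. Put $(x_0,\alpha_0)$ on the stack and set $k:=j:=0$.

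**Step 1.** Let $a$ be the point on top of the stack. If $\|x_k-a\|\ge1/\alpha_k$, go to Step 3. Otherwise set

$$r_k:=\frac{t_k}{\alpha_k+\|H_k\|},\qquad\pi_k:=\frac{\chi_{\alpha_k}(x_k,r_k)}{r_k}.$$

If $\pi_k=\varphi(x_k)=0$, stop. Go to Step 4 if

$$\pi_k<\min\{\alpha_k\varphi(x_k)/4,\ 1/\alpha_k\}.\tag{2.2}$$

**Step 2** (trust region iteration). Choose $s_k\in X(x_k,r_k)$ with

$$\operatorname{pred}_k(s_k)\ge\beta_0\pi_k\min\{1,\pi_k\}r_k,\tag{2.3}$$

and set $\varrho_k:=[P_{\alpha_k}(x_k)-P_{\alpha_k}(x_k+s_k)]/\operatorname{pred}_k(s_k)$. If $\varrho_k\ge\beta_1$, call the iteration *successful* and set $x_{k+1}:=x_k+s_k$; otherwise set $x_{k+1}:=x_k$. Choose $t_{k+1}\in[t_k,1]$ if $\varrho_k\ge\beta_2$, and $t_{k+1}\in[\gamma_1t_k,\gamma_2t_k]$ otherwise. Set $\alpha_{k+1}:=\alpha_k$ and go to Step 5.

**Step 3** (probe). Increase $j$ by one, and let $\mu_j$ be the largest power of two dividing $j$. Let $\hat s_k$ solve $LP_{\mu_j}(x_k,1/\alpha_k)$ and call $R(x_k+\hat s_k,\alpha_k)$. If it returns a point $z$ with

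$$P_{\alpha_k}(z)\le P_{\alpha_k}(x_k)-\alpha_k^{-2},$$

*accept* the probe and set $x_{k+1}:=z$; otherwise set $x_{k+1}:=x_k$. Set $\alpha_{k+1}:=\alpha_k$ and $t_{k+1}:=t_k$, push $(x_{k+1},\alpha_{k+1})$, and go to Step 5.

**Step 4** (penalty iteration). Set $\alpha_{k+1}:=2\alpha_k$ and push $(x_k,\alpha_k)$. Remove pairs $(a,\kappa)$ from the top of the stack one at a time, calling $R(a,\alpha_{k+1})$ for each, until a call returns a point $z$ with $f(z)\le P_\kappa(a)$. Set $x_{k+1}:=z$; we call this a *return* to $(a,\kappa)$. If the stack is exhausted without a return, set $x_{k+1}:=x_k$. Push $(x_{k+1},\alpha_{k+1})$ and choose $t_{k+1}\in(0,1]$.

**Step 5.** If $(x_{k+1},\alpha_{k+1})=(x_k,\alpha_k)$, set $H_{k+1}:=H_k$; otherwise choose $H_{k+1}$ freely. Increase $k$ by one and go to Step 1.

*Remarks.* (1) In Step 2 we have $\pi_k>0$, and (2.3) can always be met. Let $\tilde s$ solve $LP_{\alpha_k}(x_k,r_k)$ and put $\theta:=\min\{1,\pi_k\}$. By concavity and $r_k\|H_k\|\le1$,

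$$\operatorname{pred}_k(\theta\tilde s)\ge\theta\pi_kr_k-\tfrac12\theta^2r_k\ge\tfrac12\theta\pi_kr_k.$$

(2) Since $r_k\le1/\alpha_k\le1$, inequality (2.1) gives

$$\pi_k\ge\chi_{\alpha_k}(x_k,1).\tag{2.4}$$

(3) Under (1.1) alone, the linear model with a large penalty parameter can show almost no descent at a point that is not a Kuhn–Tucker point. The probes compensate by trying each power of two at regular intervals.

(4) The linear subproblem in Step 1 uses the current trust region radius. The multiplier rule of [3] did not permit this; see Remark (2) in [3, §2].

(5) The method has costs that the one in [3] does not. The radius is at most $1/\alpha_k$, restoration requires extra evaluations, and the stack has no a priori bound on its size.

## 3. Stationarity conditions for $\mathcal P$.

For $x\in X$, $\sigma\ge0$, and $y\in\mathbb R^m$ define

$$\begin{aligned}h_r(x;\sigma,y)&:=\max\{-\sigma f'(x)s-\langle y,g'(x)s\rangle:s\in X(x,r)\},\\ e(x;y)&:=\psi^*(y|C)+\|y\|_0\varphi(x)-\langle y,g(x)\rangle,\\ \Gamma(x;\sigma,y)&:=h_1(x;\sigma,y)+e(x;y).\end{aligned}$$

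Both $h_r$ and $e$ are nonnegative, and $\Gamma$ is positively homogeneous and lower semicontinuous in $(\sigma,y)$. Moreover, $\Gamma(x;\sigma,y)=0$ if and only if

$$y\in N(g(x)|C+\varphi(x)\mathbb B)\quad\text{and}\quad0\in\sigma f'(x)^T+g'(x)^Ty+N(x|X).$$

The definitions of [3, §3] therefore read as follows. A feasible $x$ is a *Kuhn–Tucker point* if $\Gamma(x;1,y)=0$ for some $y$. If $\Gamma(x;0,y)=0$ for some $y\ne0$, then $x$ is a *Fritz John point* when it is feasible and a *nonfeasible stationary point* otherwise. A point of any of these three kinds is *stationary*. Our residuals are

$$\begin{aligned}D(x)&:=\max\{\varphi(x)-\widehat\varphi(s;x):s\in X(x,1)\},\\ E(x)&:=\min\{\Gamma(x;\sigma,y):\sigma\ge0,\ \sigma+\|y\|_0=1\}.\end{aligned}$$

Note that $0\le D\le\varphi$.

PROPOSITION 3.1. *Let $x\in X$.*

(1) *For each $\alpha>0$ there is a $y$ with $E(x)\le\Gamma(x;1,y)\le\chi_\alpha(x,1)$. In particular, if $\varphi(x)=\chi_\alpha(x,1)=0$, then $x$ is a Kuhn–Tucker point.*

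(2) *For each $r\in(0,1]$ there is an $s\in X(x,r)$ with $\varphi(x)-\widehat\varphi(s;x)\ge\min\{\varphi(x),rE(x)\}$. In particular, $D(x)\ge\min\{\varphi(x),E(x)\}$.*

(3) *The point $x$ is stationary if and only if $D(x)=E(x)=0$.*

*Proof.* We have $\alpha\operatorname{dist}(u|C)=\max\{\langle y,u\rangle-\psi^*(y|C):\|y\|_0\le\alpha\}$. Substitute this formula for $\alpha\widehat\varphi(s;x)$ on the left of (3.1) below. The resulting function is affine in $s$ on a compact convex set, and is convex and lower semicontinuous in $y$. The minimax theorem [19] therefore gives

$$\max_{s\in X(x,r)}\{-\sigma f'(x)s+\alpha[\varphi(x)-\widehat\varphi(s;x)]\}=\min_{\|y\|_0\le\alpha}\{h_r(x;\sigma,y)+e(x;y)+(\alpha-\|y\|_0)\varphi(x)\}.\tag{3.1}$$

(1) Take $\sigma=r=1$, let $y$ attain the minimum, and use $\Gamma(x;1,y)\ge(1+\|y\|_0)E(x)$.

(2) Take $\sigma=0$ and $\alpha=1$. Since $h_r\ge rh_1$ and $e\ge re$, the expression minimized is at least $\|y\|_0\,rE(x)+(1-\|y\|_0)\varphi(x)$.

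(3) For feasible $x$ we have $D(x)=0$, and $E(x)=0$ restates stationarity. For infeasible $x$, take $\sigma=0$ and $\alpha=r=1$ in (3.1). Then $D(x)=0$ if and only if $\Gamma(x;0,y)=0$ for some $y$ with $\|y\|_0=1$, and in that case $E(x)=0$. □

## 4. The linear subproblem and the restoration procedure.

In this section $S$ is a convex subset of $X$ on which $f'$ and $g'$ are bounded by $M>0$ and are uniformly continuous. Let $\omega$ be a common nondecreasing modulus of continuity for them, and put $\bar\omega(\tau):=\omega(\tau)+4M\tau$. Then $f$, $g$, and $\varphi$ are $M$-Lipschitz on $S$, and $D\le M$ on $S$. For $x,x+s\in S$,

$$|f(x+s)-f(x)-f'(x)s|\le\omega(\|s\|)\|s\|,\qquad|\varphi(x+s)-\widehat\varphi(s;x)|\le\omega(\|s\|)\|s\|.\tag{4.1}$$

LEMMA 4.1. *The functions $D$, $E$, and $\chi_\alpha(\cdot,1)/(1+\alpha)$ have the modulus of continuity $\bar\omega$ on $S$.*

*Proof.* Let $x,x'\in S$ and $\tau:=\|x-x'\|$. By [3, Prop. 4.1(1)], each $s\in X(x,1)$ is within $2\tau$ of some $s'\in X(x',1)$. Then $|f'(x)s-f'(x')s'|$ and $\|g'(x)s-g'(x')s'\|$ are at most $\omega(\tau)+2M\tau$. Also, $\|g(x)-g(x')\|$ and $|\varphi(x)-\varphi(x')|$ are at most $M\tau$. Insert these bounds in the definitions, and then interchange $x$ and $x'$. □

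We call $z\in X$ *$\lambda$-restorable* if some $d\in X(z,1)$ satisfies

$$\|d\|\le\lambda\varphi(z)\quad\text{and}\quad\widehat\varphi(d;z)\le\varphi(z)/4.$$

LEMMA 4.2. (1) *If* (1.1) *holds at $\bar x\in\Omega$ and $X\cap(\bar x+\mathbb B)\subset S$, then every $z\in X$ near $\bar x$ is $\lambda$-restorable.*

(2) *If $\varphi(z)\le\epsilon\le E(z)$ with $\epsilon>0$, then $z$ is $(1/\epsilon)$-restorable.*

(3) *If $x_k\in S$ is $\lambda$-restorable and $\alpha_k\ge2M\lambda$, then $k$ is not a penalty iteration.*

*Proof.* (1) Let $z+d$ be a point of $\Omega$ nearest to $z$, so that $\|d\|\le\lambda\varphi(z)$. For $z$ near $\bar x$ we have $\|d\|\le1$ and $z,z+d\in S$. By (4.1), $\widehat\varphi(d;z)\le\lambda\omega(\lambda\varphi(z))\varphi(z)$, which is at most $\varphi(z)/4$ near $\bar x$.

(2) If $\varphi(z)=0$, take $d=0$. Otherwise apply Proposition 3.1(2) with $r=\varphi(z)/\epsilon$.

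(3) Use the vector $d$ of the definition in $LP_{\alpha_k}(x_k,1)$. This gives

$$\chi_{\alpha_k}(x_k,1)\ge(\tfrac34\alpha_k-M\lambda)\varphi(x_k)\ge\tfrac14\alpha_k\varphi(x_k).$$

By (2.4), inequality (2.2) cannot hold. □

LEMMA 4.3. (1) *Every point examined by $R(a,\alpha)$ is within $4\sqrt{D(a)}$ of $a$.*

(2) *Let $x\in X$ with $X\cap(x+\mathbb B)\subset S$. Let $\lambda\ge1$ and $\delta>0$ satisfy*

$$\lambda\delta\le1,\qquad\lambda\omega(\delta)\le\tfrac14,\tag{4.2}$$

*and suppose that every point of $X\cap(x+\delta\mathbb B)$ is $\lambda$-restorable. Put*

$$Q(x):=\{z\in X:\|z-x\|+2\lambda\varphi(z)\le\delta\}.$$

*Then for all $a\in Q(x)$ and $\alpha\ge1$, the call $R(a,\alpha)$ returns a point $z\in Q(x)$ with $\|z-a\|\le2\lambda\varphi(a)$. Moreover, $f(z)\le P_\kappa(a)$ for all $\kappa\ge2M\lambda$.*

*Proof.* (1) If a point other than $a$ is examined, then $D(a)\ge\frac34\varphi(a)$. The step lengths sum to at most $\sqrt{\varphi(a)}\sum_{i\ge0}2^{-i/2}\le4\sqrt{D(a)}$.

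(2) Let $z\in Q(x)$ be infeasible. Then $\lambda\varphi(z)\le\delta\le1$ and $\lambda^2\varphi(z)\le1$, so $\lambda\varphi(z)\le\min\{1,\sqrt{\varphi(z)}\}$. Hence the set in the procedure is nonempty, and its element of least norm satisfies $\|d\|\le\lambda\varphi(z)$. The point $z+d$ lies in $X\cap(x+\delta\mathbb B)$. By (4.1) and (4.2),

$$\varphi(z+d)\le\tfrac14\varphi(z)+\lambda\omega(\delta)\varphi(z)\le\tfrac12\varphi(z).$$

Thus the step is completed. Also,

$$\|z+d-x\|+2\lambda\varphi(z+d)\le\|z-x\|+2\lambda\varphi(z),$$

so $z+d\in Q(x)$. By induction the procedure does not fail, and its steps have total length at most $2\lambda\varphi(a)$. The last assertion follows from the Lipschitz continuity of $f$. □

## 5. Convergence.

Let $Z$ be the set of all points at which the algorithm evaluates $f$, $g$, or their derivatives. From now on $S:=[\overline{\operatorname{co}}\,Z+\mathbb B]\cap X$.

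ASSUMPTION 5.1. The derivatives $f'$ and $g'$ are bounded and uniformly continuous on $S$. If the algorithm does not stop, then (1.2) holds.

This assumption is in force throughout the section. By Lemma 4.3(1), its first part is automatic when $\{x_k\}$ is bounded. Its second part holds, for example, if $\|H_k\|=O(k\alpha_k)$. Until Theorem 5.6 we suppose that the algorithm does not stop. We first treat bounded penalty parameters, by an argument of the usual kind.

PROPOSITION 5.2. *Suppose that $\alpha_k=\alpha$ for all large $k$. Then either $P_\alpha(x_k)\to-\infty$, or both $\varphi(x_k)\to0$ and $\chi_\alpha(x_k,1)\to0$.*

*Proof.* The values $P_\alpha(x_k)$ are eventually nonincreasing. Suppose that their limit $P_*$ is finite. Then only finitely many probes are accepted. We consider only indices beyond the last accepted probe and the last penalty iteration. Put

$$q(x):=\max\{\chi_\alpha(x,1),\ \min\{\alpha\varphi(x)/4,1/\alpha\}\}.$$

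It suffices to show that $q(x_k)\to0$. By (2.4) and the failure of (2.2), $\pi_l\ge q(x_l)$ at every trust region iteration.

Suppose that $q(x_k)\ge2\delta$ infinitely often, where $0<\delta\le1$. By Lemma 4.1 there is a $\tau>0$ such that $q$ differs by at most $\delta$ at any two points of $S$ within distance $\tau$. If $q(x_l)\ge\delta$ and iteration $l$ is successful, then

$$P_\alpha(x_l)-P_\alpha(x_{l+1})\ge\beta_0\beta_1\delta^2r_l\ge\beta_0\beta_1\delta^2\|x_{l+1}-x_l\|.\tag{5.1}$$

Only successful iterations move the iterate. Choose $k$ with $q(x_k)\ge2\delta$ and $P_\alpha(x_k)-P_*<\beta_0\beta_1\delta^2\tau$. By (5.1) and induction, $\|x_l-x_k\|\le\tau$ and $q(x_l)\ge\delta$ for all $l\ge k$. Hence the sum of $r_l$ over the successful iterations is finite.

At a trust region iteration $l\ge k$ we have $r_l\le t_l$ and $r_l\|H_l\|\le t_l$. So (2.3) and (4.1) give

$$|1-\varrho_l|\le\frac{(1+\alpha)\omega(t_l)+t_l/2}{\beta_0\delta^2}.$$

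Thus $\varrho_l\ge\beta_2$ whenever $t_l$ is below some $\bar t>0$. Consequently $t_l\ge t_*:=\min\{t_k,\gamma_1\bar t\}$ for all $l\ge k$.

An unsuccessful trust region iteration multiplies $t_l$ by at most $\gamma_2$. A probe leaves $t_l$ unchanged, and two probes never occur in succession. Therefore, for some $N_0$, at most $N_0$ consecutive iterations pass without a successful one. The matrix $H_l$ does not change during these iterations, so

$$\sum_{l\ge k}\frac1{\alpha+\|H_l\|}\le\frac{N_0+1}{t_*}\sum_{l\ge k,\ l\text{ successful}}r_l<\infty.$$

This contradicts (1.2). □

Define the *level* of a pair by

$$V(a,\kappa):=P_\kappa(a)+1/\kappa,$$

and put $V_k:=V(x_k,\alpha_k)$. Every pair on the stack has the form $(x_i,\alpha_i)$, and each index $i$ is pushed at most twice.

LEMMA 5.3. *If iteration $k$ is a return to $(a,\kappa)$, then $V_{k+1}\le V(a,\kappa)$. At the start of every iteration $k$, the levels on the stack are nonincreasing from bottom to top, and none is less than $V_k$.*

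*Proof.* In a return we have $f(x_{k+1})\le P_\kappa(a)$, $\varphi(x_{k+1})\le\alpha_{k+1}^{-3}$, and $\alpha_{k+1}\ge2\kappa$. Hence

$$V_{k+1}\le P_\kappa(a)+\alpha_{k+1}^{-2}+\alpha_{k+1}^{-1}\le P_\kappa(a)+1/\kappa.$$

The second assertion follows by induction. Steps 2 and 3 give $V_{k+1}\le V_k$. A return replaces $(a,\kappa)$ and everything above it by $(x_{k+1},\alpha_{k+1})$. A penalty iteration without a return leaves only $(x_{k+1},\alpha_{k+1})$ on the stack. □

LEMMA 5.4. *If $\alpha_k\uparrow\infty$ and $f_*:=\inf_kf(x_k)>-\infty$, then $D(x_k)\to0$.*

*Proof.* We use a scaled merit function, as in [4]:

$$W_k:=\frac{V_k-f_*}{\alpha_k}=\varphi(x_k)+\frac{f(x_k)-f_*}{\alpha_k}+\frac1{\alpha_k^2}\ge0.$$

We first show that $\{W_k\}$ converges. If iteration $k$ is not a return, then $W_{k+1}\le W_k$. If it is a return to $(x_i,\alpha_i)$, then $i\le k$ and Lemma 5.3 gives $W_{k+1}\le W_i/2$. In particular, $W_k\le W_0$ for all $k$. If there are finitely many returns, $\{W_k\}$ is eventually nonincreasing. Otherwise the indices $i$ tend to infinity, since each is used at most twice. Then $\limsup W_k\le\frac12\limsup W_k$, and so $W_k\to0$.

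Now suppose that $D(x_k)\ge2\delta>0$ for infinitely many $k$. Choose $\tau>0$ with $\bar\omega(\tau)\le\delta$. Take such a $k$, sufficiently large, and let $l\ge k$ satisfy $\|x_l-x_k\|\le\tau$. Then $\varphi(x_l)\ge D(x_l)\ge\delta$.

If $l$ were an accepted probe, Lemma 4.3(1) would give $\|x_{l+1}-x_l\|\le1+4\sqrt M$. Then

$$W_l-W_{l+1}\ge\delta-\alpha_l^{-3}-M(1+4\sqrt M)/\alpha_l\ge\delta/2,$$

which is impossible for large $l$. If $l$ is not a probe, then by (2.4),

$$\pi_l\ge\alpha_l\delta-M\ge\alpha_l\delta/2\ge1,$$

so $l$ is a trust region iteration. In every case, $l$ is not a penalty iteration and

$$W_l-W_{l+1}\ge\tfrac12\beta_0\beta_1\delta\|x_{l+1}-x_l\|.$$

Since there are infinitely many penalty iterations, there is a first $p>k$ with $\|x_p-x_k\|>\tau$. Summation gives $W_k-W_p\ge\frac12\beta_0\beta_1\delta\tau$. This holds for arbitrarily large $k$, contrary to the convergence of $\{W_k\}$. □

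The next result is the central step of the analysis.

PROPOSITION 5.5. *Suppose that $\alpha_k\uparrow\infty$ and $\inf_kf(x_k)>-\infty$. Let $\lambda\ge1$ and $\delta>0$, and let $\mu\in\{1,2,4,\dots\}$ satisfy $\mu\ge2M\lambda$. Then no infinite index set $J$ has both of the following properties:*

(i) *$\varphi(x_k)\to0$ along $J$;*

(ii) *for each $k\in J$, every $z\in X\cap(x_k+\delta\mathbb B)$ is $\lambda$-restorable and satisfies $\chi_\mu(z,1)\ge\delta$.*

*Proof.* Suppose that such a set $J$ exists. Property (ii) persists if $\delta$ is reduced, so we may assume (4.2). Put

$$\rho:=\frac{\delta}{4+8M\lambda},\qquad K:=1+2\lambda(2+3M),\qquad c:=\frac{\rho\delta}{8\mu(K+3)}<1.$$

Fix $k\in J$ and write $\alpha:=\alpha_k$ and $Q:=Q(x_k)$. We take $k$ so large that

$$4\lambda\varphi(x_k)\le\delta,\qquad\alpha\ge\max\{\mu,1/\rho\},\qquad(1+\mu)\omega(1/\alpha)+1/\alpha\le\delta/2.\tag{5.2}$$

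Since $\varphi$ is $M$-Lipschitz, $X\cap(x_k+2\rho\mathbb B)\subset Q$.

*Safe pairs.* Call $(a,\kappa)$ *safe* if $a\in Q$ and $\kappa\ge\mu$. Suppose that Step 4 removes a safe pair from the stack. By Lemma 4.3(2), a return to that pair occurs, and the pair pushed in its place is safe. By Lemma 5.3, its level is no higher. Hence, once a safe pair of level $v$ is on the stack, every later iteration starts with a safe pair of level at most $v$ on the stack. By Lemma 5.3 again,

$$V_l\le v\quad\text{for all later } l.\tag{5.3}$$

We show that a safe pair of level at most $V_k-c$ is pushed.

*Probes near $x_k$.* By Lemma 4.2(3), no iteration $l\ge k$ with $\|x_l-x_k\|\le\rho$ is a penalty iteration. Hence there is a first $p>k$ with $\|x_p-x_k\|>\rho$. For $k\le l\le p$ we have $\alpha_l=\alpha$, and $V_l$ is nonincreasing in this range.

Let $l\in[k,p)$ be a probe and put $b:=x_l+\hat s_l$. Both $x_l$ and $b$ lie in $Q$, so $R(b,\alpha)$ returns a point $z\in Q$ with

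$$\|z-b\|\le2\lambda\varphi(b),\qquad f(z)\le P_\mu(b).\tag{5.4}$$

In particular, the pair pushed by this probe is safe, whether or not the probe is accepted.

Suppose that the probe uses $\mu_j=\mu$. By (2.1), (ii), and (4.1),

$$P_\mu(b)\le P_\mu(x_l)-\frac\delta\alpha+\frac{(1+\mu)\omega(1/\alpha)}\alpha.$$

Since $P_\alpha(z)\le f(z)+\alpha^{-2}$ and $P_\mu\le P_\alpha$, relations (5.2) and (5.4) give

$$P_\alpha(z)\le P_\alpha(x_l)-\frac\delta{2\alpha}.\tag{5.5}$$

As $\delta/(2\alpha)\ge\alpha^{-2}$, such a probe is accepted.

*Counting the probes.* If some probe in $[k,p)$ lowers $P_\alpha$ by more than $1$, it pushes the required pair. Suppose that none does. For an accepted probe we have $\|z-x_l\|\le2\delta\le2$, and therefore

$$\alpha\varphi(x_l)=[P_\alpha(x_l)-P_\alpha(z)]+\alpha\varphi(z)+[f(z)-f(x_l)]\le2+2M.$$

Together with (5.4), this yields

$$\|z-x_l\|\le\frac1\alpha+2\lambda\Big(\varphi(x_l)+\frac M\alpha\Big)\le\frac K\alpha.$$

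A run of consecutive trust region iterations starts within $1/\alpha$ of the point on top of the stack and ends within $2/\alpha$ of that point. Its net displacement is thus at most $3/\alpha$. If $\nu$ is the number of probes in $[k,p)$, then

$$\rho<\|x_p-x_k\|\le\frac{3(\nu+1)+K\nu}\alpha,\qquad\text{so}\qquad\nu>\frac{\rho\alpha-3}{K+3}.$$

Among any $2\mu$ consecutive values of $j$, one has $\mu_j=\mu$. By (5.5), the probes in $[k,p)$ together lower $P_\alpha$ by at least

$$\Big(\frac{\rho\alpha-3}{2\mu(K+3)}-1\Big)\frac\delta{2\alpha}.$$

This quantity tends to $2c$ as $\alpha\to\infty$, so it is at least $c$ when $k$ is large. The last probe in $[k,p)$ then pushes the required pair.

*Conclusion.* By (5.3), $\bar V:=\limsup_lV_l\le V_k-c$ for all large $k\in J$. Since $V_l\ge f(x_l)$, the number $\bar V$ is finite. Letting $k\to\infty$ in $J$ gives $\bar V\le\bar V-c$, a contradiction. □

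We can now prove the main theorem.

THEOREM 5.6. *Let $\{x_k\}$ be generated by the algorithm of* §2, *and let Assumption* 5.1 *hold. Then one of the following alternatives holds.*

(1) *The algorithm stops at a Kuhn–Tucker point.*

(2) *$\inf_kf(x_k)=-\infty$.*

(3) *Every feasible cluster point of $\{x_k\}$ at which the error bound* (1.1) *holds is a Kuhn–Tucker point, and*

$$\lim_{k\to\infty}\,[D(x_k)+E(x_k)]=0.$$

*Proof.* If the algorithm stops, then (1) follows from (2.4) and Proposition 3.1(1). Suppose that it does not stop and that (2) fails.

If $\{\alpha_k\}$ is bounded, it is eventually equal to some $\alpha$. By Proposition 5.2, $D(x_k)\le\varphi(x_k)\to0$ and $E(x_k)\le\chi_\alpha(x_k,1)\to0$. By Lemma 4.1 and Proposition 3.1(1), every cluster point is a Kuhn–Tucker point.

Now let $\alpha_k\uparrow\infty$. Suppose that $x_k\to\bar x\in\Omega$ along an index set $J$, that (1.1) holds at $\bar x$, and that $\bar x$ is not a Kuhn–Tucker point. Choose $\mu\in\{1,2,4,\dots\}$ with $\mu\ge2M\lambda$. By Proposition 3.1(1), $\chi_\mu(\bar x,1)>0$. By Lemmas 4.1 and 4.2(1), there is a $\delta>0$ such that every $z\in X\cap(\bar x+2\delta\mathbb B)$ is $\lambda$-restorable and satisfies $\chi_\mu(z,1)\ge\delta$. A tail of $J$ then contradicts Proposition 5.5.

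It remains to consider the residuals. Lemma 5.4 gives $D(x_k)\to0$. Suppose that $E(x_k)\ge2\epsilon$ on an infinite set $J$, where $0<\epsilon\le1$. By Proposition 3.1(2), $\varphi(x_k)\to0$ along $J$. Choose $\delta\in(0,\epsilon]$ with $\bar\omega(\delta)\le\epsilon$; then $M\delta\le\epsilon/4$. For large $k\in J$ and all $z\in X\cap(x_k+\delta\mathbb B)$,

$$\varphi(z)\le\epsilon\le E(z).$$

By Lemma 4.2(2), these points are $(1/\epsilon)$-restorable. By Proposition 3.1(1), they satisfy $\chi_\mu(z,1)\ge\delta$ for every $\mu>0$. This again contradicts Proposition 5.5. □

COROLLARY 5.7. *In Theorem* 5.6, *suppose that $\{x_k\}$ is infinite and that $\inf_kf(x_k)>-\infty$.*

(1) *Every cluster point of $\{x_k\}$ is stationary. If $\{\alpha_k\}$ is bounded, every cluster point is a Kuhn–Tucker point.*

(2) *Let $\alpha_k\uparrow\infty$, and let $J$ be the set of penalty iterations. There are vectors $y_k$ with $\Gamma(x_k;1,y_k)\to0$ along $J$. Every cluster point of $\{x_k\}_{k\in J}$ is infeasible or violates* (1.1).

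(3) *If $\alpha_k\uparrow\infty$, then alternative* (3) *of the theorem also holds for the sequence of all points at which the algorithm evaluates $f$, $g$, or their derivatives.*

*Proof.* (1) Use Lemma 4.1, Proposition 3.1(3), and the proof of the theorem.

(2) For $k\in J$, relations (2.2) and (2.4) give $\chi_{\alpha_k}(x_k,1)<1/\alpha_k$. The first claim now follows from Proposition 3.1(1). The second follows from parts (1) and (3) of Lemma 4.2.

(3) By Lemmas 4.1 and 4.3(1), each such point is within

$$1/\alpha_i+4\sqrt{D(x_i)+\bar\omega(1/\alpha_i)}$$

of an iterate $x_i$, namely the current iterate or the one just removed from the stack. This bound tends to zero, and each index $i$ serves for only finitely many points. Hence the enlarged sequence has the same cluster points as $\{x_k\}$. Its residuals tend to zero by Lemma 4.1. □

*Remarks.* (1) When $\{\alpha_k\}$ is bounded, Proposition 5.2 allows alternative (2) of the theorem to be replaced by $P_{\alpha_k}(x_k)\to-\infty$, as in [3].

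(2) The first claim of Corollary 5.7(2) is a sequential optimality condition of the kind studied in [1]. We assert it only along the penalty iterations.

(3) Condition (1.1) cannot be weakened to a Hölder error bound with exponent less than one. Take $X=[-1,1]$, $C=\{0\}$, $f(x)=x$, and $g(x)=|x|^p$ with $p>1$. Then $\operatorname{dist}(x|\Omega)=\varphi(x)^{1/p}$. The origin is the only stationary point, so the iterates converge to it, but it is not a Kuhn–Tucker point.

## 6. Application to $S\ell_1QP$.

Let $X$ be a box and $C=\mathbb R^s_-\times\{0\}$. Give $\mathbb R^n$ the $\ell_\infty$ norm and $\mathbb R^m$ the $\ell_1$ norm. Then $LP_\alpha(x,r)$ and the subproblem in Procedure $R$ are linear programs. Maximizing $\operatorname{pred}_k$ over $X(x_k,r_k)$ is Fletcher's $S\ell_1QP$ subproblem, as in [3, §6].

The natural choice of $H_k$ is the Hessian of the Lagrangian $L(x,y):=f(x)+\langle y,g(x)\rangle$. It need not stay bounded when the multiplier estimates diverge, but it does satisfy (1.2).

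THEOREM 6.1. *Let $X$ be a bounded box, and let $f$ and $g$ be twice continuously differentiable. Suppose that $H_k=\nabla^2_{xx}L(x_k,y_k)$ with $\|y_k\|_\infty\le\alpha_k$. Then alternative* (1) *or* (3) *of Theorem* 5.6 *holds. If, in addition, $x_k\to\bar x\in\Omega$ and* (1.1) *holds at $\bar x$, then all but finitely many iterations are trust region iterations with one fixed penalty parameter.*

*Proof.* By compactness, $f$ is bounded below, the first part of Assumption 5.1 holds, and $\|H_k\|/\alpha_k$ is bounded. So Theorem 5.6 applies. Under the additional hypothesis, Corollary 5.7(2) shows that $\alpha_k$ is eventually equal to some $\alpha$. From some index on, any two iterates are less than $1/\alpha$ apart. Beyond that index at most one probe can occur. □

In this situation the safeguards are eventually inactive. We make no claim here about the rate of convergence.

## 7. Counterexamples.

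We first show that the conclusion of [3, Cor. 5.4(1)] does not extend to the whole sequence. The next proposition and its proof use the notation of [3] for the parameters, the subproblem $LP(x)$, and the measure $\Delta_\alpha$.

PROPOSITION 7.1. *There is a problem with $C^\infty$ data and $n=m=1$, and a run of the algorithm of* [3, §2] *satisfying the hypotheses of* [3, Thm. 5.3], *such that the iterates have a nonstationary cluster point $\bar x\in\operatorname{int}X$ with $g(\bar x)\in\operatorname{int}C$. Every step of the run minimizes the model exactly over the trust region.*

*Proof.* Let $\zeta$ be a $C^\infty$ function that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $j\ge2$ put

$$a_j:=-2^{-j},\qquad b_j:=1+a_j,\qquad\eta_j:=2^{-j^2}.$$

Take $X=[-3,3]$, $C=(-\infty,0]$, $f(x)=x$, and

$$g(x):=\sum_{j\ge2}\eta_j\Big(1-\frac{x-a_j}4\Big)\zeta\big(2^{j+2}(x-a_j)\big)-\zeta(2(x-1)).$$

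The terms have disjoint supports, and $\eta_j2^{jp}\to0$ for every $p$. Hence $g$ is $C^\infty$. Choose $\rho_1=1$, $\rho_2=2$, $\theta\equiv\frac12$, $\varepsilon=\alpha_{-1}=1$, $t_0=\frac12$, $\hat s_k=s_k$, and $x_0=a_2$. All reduction ratios below exceed one. We may therefore keep $t_k=\frac12$, so that the radius is always $1$.

At $a_j$ we have $g=\eta_j$ and $g'=-\eta_j/4$. The linearized constraint in $LP(a_j)$ reduces to $s\ge\frac12$, and its multiplier is $4/\eta_j$. The update gives $\alpha=4/\eta_j+1$, and then $\Delta_\alpha(a_j)=-\eta_j/8$. With $H=0$ the model is minimized by $s=1$, which leads to $b_j$. The predicted reduction is $\eta_j/4$ and the actual reduction is $3+\eta_j$.

At $b_j$ we have $g=-1$ and $g'=0$. The multiplier is zero, $\alpha$ is unchanged, and $\Delta_\alpha(b_j)=-2$. Put $\ell_j:=b_j-a_{j+1}\in[\frac78,1)$ and $H=1/\ell_j$. The model is minimized by $s=-\ell_j$, which leads to $a_{j+1}$. The predicted reduction is $\ell_j/2$. The actual reduction is $\ell_j-\alpha\eta_{j+1}>\ell_j/2$, because $\alpha\eta_{j+1}\le\frac18+\frac1{512}$.

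The matrices $H_k$ are bounded. Every predicted reduction is at least $|\Delta_{\alpha_k}(x_k)|/5$, so [3, Assumption 5.1] holds. Finally, $b_j\to1$, where $g=-1$ and $f'=1$. □

Changing the rules for the penalty parameter and the radius is not enough to obtain Theorem 5.6. Consider problems with $n=m=1$, $X=\mathbb R$, $C=(-\infty,0]$, and $x_0=0$.

A *forward method* is a deterministic procedure of the following kind. At iteration $k$ it chooses a step $s_k\in[-1,1]$ and a tolerance $\epsilon_k>0$, using only the values and derivatives of $f$ and $g$ at $x_0$ and at earlier trial points. It then examines $x_k+s_k$ and selects $x_{k+1}\in\{x_k,x_k+s_k\}$. Termination is represented by zero steps. Two conditions are imposed.

(F1) Either $s_k=0$, or $f'(x_k)s_k<0$, or $\widehat\varphi(s_k;x_k)<\varphi(x_k)$.

(F2) The step is accepted whenever $x_k$ is feasible, $f(x_k+s_k)=f(x_k)+f'(x_k)s_k$, and $\varphi(x_k+s_k)\le\epsilon_k$.

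The algorithm of [3], with $\rho_2\le1$, $H_k\ge0$, $\hat s_k=s_k$, and deterministic choices, is a forward method. It remains one under any deterministic rules for $\alpha_k>0$ and $t_k\in(0,1]$. Indeed, one can take $\epsilon_k=(1-\beta_1)|f'(x_k)s_k|/\alpha_k$ for a nonzero step from a feasible point.

THEOREM 7.2. *For every forward method there are bounded $C^\infty$ functions $f$ and $g$, with bounded first and second derivatives, for which one of the following holds:*

(1) *$\limsup_k[D(x_k)+E(x_k)]>0$;*

(2) *the iterates converge to an interior point of $\Omega$ that is not a Kuhn–Tucker point.*

*Since* (1.1) *holds at interior points of $\Omega$, no forward method satisfies the conclusion of Theorem* 5.6 *on all such problems.*

*Proof.* Let $f$ be smooth and $14$-periodic, with $f'=-1$ outside $(8,10)+14\mathbb Z$. Let $g_0\le0$ be smooth and $14$-periodic, with

$$g_0=-1\ \text{on }[-1,1],\qquad g_0=0\ \text{on }[2,11],\qquad g_0'<0\ \text{on }(11,13).$$

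We construct functions $g_j$ inductively, with $g_j=g_0$ on $[14j-2,\infty)$.

Run the method on $(f,g_j)$. Suppose that some trial point exceeds $14j+4$, and let $z_j=x_k+s_k$ be the first. Then $x_k\in(14j+3,14j+4]$ is feasible, $z_j\le14j+5$, and $f$ is affine on $[x_k,z_j]$. Choose a smooth $p_j\ge0$, supported in $[14j+4,14j+12]$, with $p_j'<0$ on $[z_j,14j+12)$. Scale it so that $p_j$, $|p_j'|$, and $|p_j''|$ are at most $\min\{1,\epsilon_k\}$. Set $g_{j+1}:=g_j+p_j$. The run on $(f,g_{j+1})$ is the same up to the choice of $s_k$ and $\epsilon_k$, and by (F2) it accepts $z_j$. Note that

$$g_{j+1}>0\ \text{on }[z_j,14j+11],\qquad g_{j+1}'<0\ \text{on }[z_j,14j+13).\tag{7.1}$$

Suppose first that the construction continues for every $j$, and take $g:=g_0+\sum_jp_j$. The run on $(f,g)$ accepts every $z_j$. Its steps have length at most one, so it visits every interval $[14j-1,14j+1]$. There $f'=-1$, $g=-1$, and $g'=0$, so $E=1$. Thus (1) holds.

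Suppose instead that for some $j$ no trial point exceeds $14j+4$, and take $g:=g_j$. On $I:=[14j-1,14j+4]$ all points are feasible and $f'=-1$. If an iterate lies in $I$, then (F1) makes the sequence nondecreasing from then on, and it converges to some $\bar x\in I$. This point is interior to $\Omega$, so $g(\bar x)<0$ or $g'(\bar x)=0$. It is therefore not a Kuhn–Tucker point, and (2) holds.

If no iterate lies in $I$, then $j\ge1$ and the run accepts $z_{j-1}$. On $[z_{j-1},z_{j-1}+1]$ both $f'$ and $g'$ are negative, so (F1) forbids negative steps there. All later iterates thus remain in $[z_{j-1},14j-1]$. By (7.1), on this interval $g'<0$ wherever $g\ge0$, and $f'=-1$ wherever $g\le0$. Since multipliers are nonnegative, the interval contains no stationary point. By Proposition 3.1(3) and Lemma 4.1, $D+E$ is bounded away from zero on it, and (1) holds. □
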